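\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\m}{\tilde{n}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\keq}{\kappa_{\mathrm{eq}}}
\newcommand{\kwt}{\kappa_{\mathrm{wt}}}
\newcommand{\veq}{v^*_{\mathrm{eq}}}
\newcommand{\vwt}{v^*_{\mathrm{wt}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Memory Compression Cost of Replay-based Continual Learning Is a Kolmogorov Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replay-based continual learning (CL) keeps $\m$ of the $n$ samples of each past task. Existing mutual information bounds charge such a task an error of order $\sigma\sqrt{I/\m}$, where $\sigma$ is the subgaussian constant of the loss and $I$ is the information that the hypothesis carries about the memory. We show that suitably randomized exemplar selection replaces $\sigma$, in the part of the bound that depends on $\m$, by the Kolmogorov widths $d_k$ of the loss class. For equally weighted exemplars, the coefficient $\sigma^2/\m$ becomes the minimum of itself and $\sigma^2/n+9\m^{-2}\sum_{k<\m}d_k^2$. For weighted exemplars, the last term becomes $8d^2_{\lfloor\m/4\rfloor-2}/\m$. These bounds hold for every learner. We then prove a converse for every bounded loss class and every selection rule. The weighted bound is optimal up to universal constants in value and index, and the equal-weight bound is optimal up to a logarithm. This determines, up to universal constants, the memory size at which replay matches the guarantee of joint training.
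\end{abstract}

\section{Introduction}
A continual learner meets its tasks one after another and cannot keep all of their data. Replay protects it against forgetting by storing $\m$ of the $n$ samples of each finished task and training on them together with the new data \cite{icarl,der}. A basic question is how much generalization is lost in this compression, and how large $\m$ must be for the loss to be negligible.

Wen et al.\ \cite{wen} gave the first information-theoretic answer. For a $\sigma$-subgaussian loss, current data $D^t$ and memories $M^1,\ldots,M^{t-1}$, their main result \cite[Theorem IV.1]{wen} is
\begin{equation}\label{eq:wen}
|\gen_W|\le\sqrt{\frac{2\sigma^2}{n}I(W;D^t)}+\sum_{i=1}^{t-1}\bigg(\sqrt{\frac{2\sigma^2}{n}I(W;M^i)}+\sqrt{\frac{2\sigma^2(n-\m)}{n\m}I(W;M^i)}\bigg).
\end{equation}
The last term is their memory compression cost. The later layer-wise analysis of Gong et al.\ \cite{gong} has the same scale $\sigma/\sqrt{\m}$, described there as a variance floor. At this scale, replay matches the guarantee of joint training only if a constant fraction of the data is stored. Wen et al.\ recommend choosing representative exemplars, but two obstacles stand between this advice and a better bound. First, once the selection looks at the data, the stored samples are no longer i.i.d.\ and the proof of \eqref{eq:wen} does not apply. Second, the exemplars must be representative for a hypothesis that is not yet known and that will be fitted to them.

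We handle both obstacles with a random selection rule that is unbiased and is balanced against low-dimensional approximations of the loss class. An information-theoretic bound needs concentration for only one hypothesis at a time. We show that the best attainable concentration is governed by the Kolmogorov widths $d_k$ of the class. Our contributions are the following.

\begin{itemize}
\item We improve \eqref{eq:wen} under the same assumption on the loss, with the same information terms and with exactly $\m$ equally weighted exemplars (Theorem \ref{thm:main}). The new coefficient is never larger than the old one. Its memory part is of smaller order in $\m$ for every bounded class with $d_k\to0$, and polynomially smaller for many standard classes.
\item With weights of at most $2/\m$, we reduce the memory part to $8d^2_{\lfloor\m/4\rfloor-2}/\m$ (Theorem \ref{thm:weighted}). We also treat unbounded losses, the Gibbs algorithm and loss-based conditional information.
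\item We prove a converse for each bounded loss class separately (Theorem \ref{thm:lower}). It shows that the widths determine the best possible coefficient, and that uniform selection can never improve the order $1/\m$.
\item We identify the memory size that is necessary and sufficient to match joint training. It is, up to universal constants, the smallest $k$ with $d_k^2/k\le d_0^2/n$, for the widths of the centered class (Corollary \ref{cor:size}).
\end{itemize}

\section{Related Work}
\subsection{Replay-based Continual Learning}
Exemplars are commonly chosen by reservoir sampling \cite{der}, herding \cite{icarl}, gradient criteria \cite{gss} or bilevel coresets \cite{borsos}. Shi and Wang \cite{shi} analyze replay through the VC dimension, and Peng et al.\ \cite{peng} give recovery guarantees for dependent tasks. The closest works are \cite{wen,gong}, whose generalization error we adopt. Both analyze memories drawn without looking at the data. Our bounds concern a data-dependent selection, and our converse covers all selections.

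\subsection{Information-theoretic Analysis}
Russo and Zou \cite{russo} and Xu and Raginsky \cite{xu} bounded the generalization error by mutual information (MI). Later work refined the information measure through individual samples \cite{bu}, conditioning \cite{steinke}, evaluated losses \cite{hellstrom} and leave-$m$-out supersamples \cite{lu}. We improve the other factor of such bounds, the variance coefficient. In replay this factor can be designed, since the learner chooses what to store.

\subsection{Balanced Sampling and Quadrature}
Unbiased sampling under linear constraints goes back to the cube method \cite{cube}. Our construction builds on the sub-isotropic walks of Bansal and Garg \cite{bg} and Bansal \cite{bansal}, which Haverbeck et al.\ \cite{kv} recently applied to attention caches. The trade-off between balance and robustness appears in \cite{harshaw}. Errors below $\m^{-1/2}$ are known for VC classes \cite{matousek}, for kernel classes \cite{kt,lowrank} and for determinantal coresets \cite{dpp}. An approximation error divided by $\sqrt{\m}$ is also the classical rate of Monte Carlo integration with control variates (see \cite{krieg}), where nodes can be chosen freely and weights can be negative. Worst-case errors of positive quadrature are bounded by widths in \cite{schafer}. To our knowledge, the subgaussian width bound for subsampling an arbitrary class, its converse, and the resulting replay bounds are new.

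\section{Preliminaries}
\subsection{Basic Notations}
Logarithms are natural. We write $D(P\Vert Q)$ for the KL divergence, $I(X;Y)$ for MI, and $I^Z(X;Y)$ for the MI under the conditional law given $Z$. For a measure $\nu$, let $\nu f=\int f\,d\nu$. A variable $X$ is $(s,c)$-sub-gamma if
\[
\log\E e^{\lambda(X-\E X)}\le\frac{\lambda^2s^2}{2(1-c|\lambda|)}\qquad\text{whenever }c|\lambda|<1,
\]
and $s$-subgaussian if this holds with $c=0$. The positive semidefinite order is $\preceq$, and $P_H$ is the orthogonal projection onto $H$.

The sample space $\mathcal Z$ and hypothesis space $\mathcal W$ are standard Borel, and the loss $\ell:\mathcal W\times\mathcal Z\to\R$ is measurable. Put $\ell_w=\ell(w,\cdot)$ and $\cL=\{\ell_w:w\in\mathcal W\}$. For measurability, we assume that each function class has a countable subclass of which every member is a pointwise sequential limit.

\subsection{Replay-based Continual Learning}
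Task $i$ supplies a dataset $D^i=(Z^i_1,\ldots,Z^i_n)$ of i.i.d.\ samples from $\mu_i$, independently across tasks. Fix $1\le\m\le n$. A \emph{selection rule} maps $D^i$, with fresh randomness, to an integrable weight vector $A^i\in\R^n$ with at most $\m$ nonzero entries. The memory is $M^i=\sum_jA^i_j\delta_{Z^i_j}$. The rule is \emph{unbiased} if $\E[A^i_j\mid D^i]=1/n$ for all $j$. It is \emph{equal-weight} if exactly $\m$ entries equal $1/\m$, which is the memory format of \cite{wen}. An unbiased equal-weight rule thus stores each sample with probability $\m/n$, as uniform selection does.

At time $t$, a learner outputs $W$ as an arbitrary randomized function of all datasets and weights. In particular, warm starts are allowed, and we do not need the condition $I(W;D^i\setminus M^i\mid M^i)=0$ used in \cite{wen}. Let $M^t$ be the empirical measure of $D^t$. The risks are $R(w)=\sum_{i\le t}\mu_i\ell_w$ and $\hat R(w)=\sum_{i\le t}M^i\ell_w$, and
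\[
\gen_W=\E[R(W)-\hat R(W)]=\sum_{i=1}^t\gen_i,\qquad\gen_i=\E[\mu_i\ell_W-M^i\ell_W].
\]
We call the loss $\sigma$-subgaussian if $\ell(w,Z)$ is $\sigma$-subgaussian for every $w$ under every $\mu_i$.

\subsection{Widths of the Loss Class}
\begin{definition}
For $k\ge0$, the $k$-th width of $\cL$ is
\[
d_k=d_k(\cL)=\sup_\nu\ \inf_{\dim V\le k}\ \sup_{w\in\mathcal W}\ \inf_{g\in V}\ \sqrt{\Var_\nu(\ell_w-g)}\ \in[0,\infty].
\]
Here $\nu$ ranges over finitely supported probability measures on $\mathcal Z$, and $V$ over linear subspaces of $L^2(\nu)$.
\end{definition}
This is the $L^2$ Kolmogorov width modulo constants, for the least favorable $\nu$. It is nonincreasing in $k$, and $2d_0$ is the largest oscillation of a loss function. So $d_0\le1/2$ for losses in $[0,1]$. If $k$ balls of radius $\varepsilon$ cover $\cL$ in every $L^2(\nu)$, then $d_k\le\varepsilon$. Taking the convex hull of $\cL$ does not change its widths.

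\section{Hypothesis-based Generalization Bounds}\label{sec:hyp}
This section bounds the error by the information that $W$ carries about the stored data. All proofs are in the appendices.

\subsection{Input-output MI Bounds}
Our main result keeps the memory format of \eqref{eq:wen} and changes the joint law of the selected indices.

\begin{theorem}\label{thm:main}
Assume that the loss is $\sigma$-subgaussian. Let $K=\lceil\m(n-\m)/n\rceil$ and
\[
\keq=\frac{9}{\m^2}\sum_{k=0}^{K-1}d_k^2,\qquad v=\min\Big\{\frac{\sigma^2}{\m},\ \frac{\sigma^2}{n}+\keq\Big\}.
\]
There is an unbiased equal-weight rule, depending only on $\cL,n,\m$ and $\sigma$, under which every learner satisfies
\begin{align}
|\gen_W|&\le\sqrt{\frac{2\sigma^2}{n}I(W;D^t)}+\sum_{i=1}^{t-1}\sqrt{2v\,I(W;M^i)},\label{eq:main}\\
|\gen_W|&\le\sqrt{2\Big((t-1)v+\frac{\sigma^2}{n}\Big)I(W;M^{1:t-1},D^t)}.\label{eq:joint}
\end{align}
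There is also such a rule that does not depend on $\sigma$, for which the first entry of the minimum is $3\sigma^2/\m$.
\end{theorem}

Since $\m^{-1/2}\le n^{-1/2}+\sqrt{(n-\m)/(n\m)}$, the coefficient in \eqref{eq:main} never exceeds that in \eqref{eq:wen}. Likewise, \eqref{eq:joint} with $v=\sigma^2/\m$ is the input-layer bound of \cite{gong}. The first entry of the minimum follows directly from \cite{xu}, and the new content is the second. The compression coefficient in \eqref{eq:wen} is $\m^{-2}$ times about $K$ copies of $\sigma^2$. Theorem \ref{thm:main} replaces the $k$-th copy by $9d_k^2$. Hence $\keq=o(1/\m)$ whenever $d_0<\infty$ and $d_k\to0$. The rule uses no knowledge of the learner or of later tasks.

The leading widths can be removed by storing one weight with each exemplar.

\begin{theorem}\label{thm:weighted}
Assume that the loss is $\sigma$-subgaussian and $\m\ge8$. There is an unbiased rule, depending only on $\cL,n,\m$, with weights in $[0,2/\m]$ that sum to one, under which \eqref{eq:main} and \eqref{eq:joint} hold for every learner with
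\[
v=\min\Big\{\frac{6\sigma^2}{\m},\ \frac{\sigma^2}{n}+\kwt\Big\},\qquad\kwt=\frac{8}{\m}\,d^2_{\lfloor\m/4\rfloor-2}.
\]
\end{theorem}

We call this rule and the $\sigma$-free rule of Theorem \ref{thm:main} the \emph{balanced rules}. Both start from uniform weights and round them. While $N$ samples remain undecided, the weights move only in directions that preserve about $N/2$ optimally chosen features. The weighted rule stops when $N\le\m/2$, before the larger widths contribute.

\subsection{Surrogate-based Bounds}
The widths of an unbounded class can be infinite, and one may prefer to balance a simpler class in any case. The next result charges the mismatch only under the actual task distribution.

\begin{theorem}\label{thm:surrogate}
Let $i<t$ and $\ell=g+r$ with $g,r$ measurable. Suppose that, for every $w$ and $Z\sim\mu_i$, $g(w,Z)$ is $\tau$-subgaussian and $r(w,Z)$ is $(s,c)$-sub-gamma. Under the balanced equal-weight rule for $\mathcal G=\{g(w,\cdot)\}$, every learner satisfies, with $I=I(W;M^i)$,
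\[
|\gen_i|\le\sqrt{2\Big(\frac{\tau^2}{n}+\keq(\mathcal G)\Big)I}+\sqrt{\frac{6s^2I}{\m}}+\frac{3cI}{\m}.
\]
\end{theorem}

\begin{corollary}\label{cor:compact}
Assume that the loss is $\sigma$-subgaussian and that $\cL$ is totally bounded in $L^2(\mu_i)$. Fix $B<\infty$, and let $\m\to\infty$ with $\m/n\to0$. There are unbiased equal-weight rules, which may depend on $\mu_i$, such that $|\gen_i|=o(\m^{-1/2})$ uniformly over learners with $I(W;M^i)\le B$.
\end{corollary}

The corollary covers every subgaussian loss that is $L^2$-continuous on a compact parameter space, bounded or not.

\subsection{Algorithm-based Bounds}
The comparisons above are at equal information, and a change of selection rule can change $I(W;M^i)$. For the Gibbs algorithm, the stationary law of Langevin dynamics, we can eliminate the information term.

\begin{theorem}\label{thm:gibbs}
Use a rule from Theorem \ref{thm:main} or \ref{thm:weighted}, with its coefficient $v$, and assume also that $\ell$ is bounded. Let $\gamma>0$, and draw $W$ with density proportional to $e^{-\gamma\hat R(w)}$ relative to a fixed prior. Then
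\[
0\le\gen_W\le2\gamma\Big((t-1)v+\frac{\sigma^2}{n}\Big).
\]
\end{theorem}

The proof uses the link between Gibbs generalization and symmetrized KL information \cite{aminian}. Under uniform selection the same argument gives $v=\sigma^2/\m$. So here the smaller coefficient gives a smaller bound outright.

\section{Prediction-based Generalization Bounds}\label{sec:pred}
Wen et al.\ split $\gen_i$ into a full-data gap and a memory compression gap. The balanced rules also improve the loss-based bound on the latter. Let $L^i=(\ell(W,Z^i_j))_{j\le n}$.

\begin{theorem}\label{thm:loss}
Use either balanced rule, and suppose that its coefficient $\kappa\in\{\keq,\kwt\}$ is finite. For every learner and $i<t$,
\[
\bigg|\E\sum_{j=1}^n\Big(\frac1n-A^i_j\Big)L^i_j\bigg|\le\E\sqrt{2\kappa\,I^{D^i}(L^i;A^i)}\le\sqrt{2\kappa\,I(W;A^i\mid D^i)}.
\]
\end{theorem}

Thus $\kappa$ also replaces $\sigma^2(n-\m)/(n\m)$ in the conditional bounds of \cite{wen}. The proof works for each fixed dataset, so the result can be added to any bound on the full-data gap.

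\section{Lower Bounds}\label{sec:lower}
\subsection{The Optimal Coefficient of a Loss Class}
Fix a bounded loss and a past task $i$. A rule \emph{has coefficient} $v$ if $|\gen_i|\le\sqrt{2vI(W;M^i)}$ for every $\mu_i$ and every learner. Let $\vwt$ be the infimum of the coefficients of all rules, including those with negative weights. Let $\veq$ be the infimum over equal-weight rules.

Subtracting a fixed function from every loss does not affect $\gen_i$ under an unbiased rule. We therefore fix any $w_0\in\mathcal W$ and use the centered widths $\bar d_k=d_k(\{\ell_w-\ell_{w_0}\}_w)$. They satisfy $\bar d_{k+1}\le d_k$ and $d_{k+1}\le\bar d_k$.

\begin{theorem}\label{thm:lower}
For every bounded loss class and $1\le\m\le n$,
\begin{align}
\max\Big\{\frac{\bar d_0^{\,2}}{96n},\ \frac{\bar d_{32\m}^{\,2}}{512\,\m}\Big\}&\le\vwt\le\frac{\bar d_0^{\,2}}{n}+\frac{8\,\bar d^{\,2}_{\lfloor\m/4\rfloor-2}}{\m},\label{eq:optwt}\\
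\max\Big\{\vwt,\ \frac{\sum_{k<\m}\bar d_k^{\,2}}{2^{14}\,\m^2(1+\log\m)}\Big\}&\le\veq\le\frac{\bar d_0^{\,2}}{n}+\frac{9\sum_{k<\m}\bar d_k^{\,2}}{\m^2},\label{eq:opteq}
\end{align}
where the upper bound in \eqref{eq:optwt} requires $\m\ge8$. Every coefficient of uniform selection is at least $\bar d_0^{\,2}/(96\m)$.
\end{theorem}

No convexity of the class or regularity of the widths is assumed. With unlimited data, a coefficient $o(1/\m)$ is attainable exactly when $\bar d_k\to0$. The last statement shows that a change of selection rule is necessary: no analysis of uniform selection can improve the order of the coefficient in \eqref{eq:wen}, for any class with $\bar d_0>0$.

The shift of index in \eqref{eq:optwt} costs only a constant factor in memory. Joint training has optimal coefficient of order $\bar d_0^{\,2}/n$, and replay reaches this level at the following size.

\begin{corollary}\label{cor:size}
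Let $k^*=\min\{k\ge1:\bar d_k^{\,2}/k\le\bar d_0^{\,2}/n\}$. If $\m\ge\min\{n,4k^*+8\}$, then $\vwt\le3\bar d_0^{\,2}/n$. Conversely, if $\vwt\le C\bar d_0^{\,2}/n$ for some $C\ge1$, then $k^*\le\lceil512C\m\rceil$.
\end{corollary}

\subsection{Large Information and Equal Weights}
The learners used for Theorem \ref{thm:lower} carry at most one nat. The next result shows that the dependence $\sqrt I$ cannot be improved, given only the widths, up to $I=\m$. It also shows that the full sum in $\keq$ can be necessary.

\begin{theorem}\label{thm:sharp}
(a) Fix $\m$ and a nonincreasing sequence $\delta_k\ge0$. There are a class with $d_k\le\delta_k$ for all $k$ and a task distribution with the following property. For every rule and every $0<B\le\m$, some learner has $I(W;M^i)\le B$ and $\gen_i\ge\frac12\delta_{2\m}\sqrt{B/\m}$.

(b) There is a class with $d_0=1$ and $d_k^2\le8/k$ for $k\ge1$ such that $\veq\ge\lfloor\log_2(2\m)\rfloor/(32\m^2)$ for all $\m\le n$.
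\end{theorem}

\section{Examples}
Table \ref{tab} evaluates the bounds. For comparison, the compression coefficient in \eqref{eq:wen} has order $1/\m$ when $\m\le n/2$ and $\sigma$ is constant.

\begin{table}[h]
\centering
\caption{Upper bounds, up to absolute constants. The last column is a memory size that makes $\kwt=O(1/n)$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}
\hline
Loss class & $d_k^2$ & $\keq$ & $\kwt$ & $\m$\\
\hline
Binary with VC dimension $p\ge2$, or its convex hull & $k^{-1/p}$ & $\m^{-1-1/p}$ & $\m^{-1-1/p}$ & $n^{p/(p+1)}$\\
$1$-Lipschitz in $z\in[0,1]^p$ (sup norm), $p\ge3$ & $k^{-2/p}$ & $\m^{-1-2/p}$ & $\m^{-1-2/p}$ & $n^{p/(p+2)}$\\
Unit ball of a kernel bounded by $1$ & $k^{-1}$ & $\m^{-2}\log\m$ & $\m^{-2}$ & $n^{1/2}$\\
\hline
\end{tabular}
\end{table}

In the first row, Haussler's theorem \cite{haussler} bounds the size of an $\varepsilon$-separated set in $L^1(\nu)$ by $e(p+1)(2e/\varepsilon)^p$ for $\varepsilon\le1$. This gives $d_k^2\le4e^2k^{-1/p}$. In the second, functions that are constant on $\lfloor k^{1/p}\rfloor^p$ equal cubes give $d_k\le k^{-1/p}$, whatever the number of model parameters. In the third, the class is an ellipsoid in $L^2(\nu)$ whose squared semi-axes sum to at most one, so $d_k^2\le1/(k+1)$.

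These exponents are familiar from discrepancy \cite{matousek}, Monte Carlo integration \cite{krieg} and thinning \cite{lowrank}, where they come from separate constructions. For kernel balls, Gram--Schmidt thinning \cite{lowrank} also avoids the logarithm in $\keq$. The kernel example shows why uniform approximation cannot give our bounds. For the uniform law on $2\m$ orthonormal features, every memory has error at least $1/(2\sqrt{\m})$ on some hypothesis, while the compression cost under the weighted rule is $O(\sqrt I/\m)$.

\section{Conclusion}
The order $\m^{-1/2}$ in existing replay bounds is forced by uniform selection. Under the best selection, the memory compression cost is governed by the Kolmogorov widths of the loss class, and these also determine the memory needed to match joint training. Two limitations remain. For equal weights, our upper and lower bounds on the coefficient can differ by a factor of order $\log\m$. Also, we prove that the balanced rules exist but make no claim about the cost of computing them.

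\appendices

\section{Preparatory Lemmas}
The first two lemmas are known.

\begin{lemma}[Decoupling \cite{xu,bu}]\label{lem:dv}
If $Y(w,S)$ is centered and $(s,c)$-sub-gamma for every fixed $w$, then $|\E Y(W,S)|\le\sqrt{2s^2I(W;S)}+c\,I(W;S)$.
\end{lemma}
\begin{proof}
The Donsker--Varadhan inequality gives $\pm\lambda\E Y(W,S)\le I(W;S)+\lambda^2s^2/(2(1-c\lambda))$ for $0<\lambda<1/c$. Divide by $\lambda$ and optimize.
\end{proof}

\begin{lemma}[Restricted invertibility \cite{ss}]\label{lem:ss}
Let $\Gamma\ne0$ be a positive semidefinite $J\times J$ matrix and $0<\varepsilon<1$. Then $\Gamma$ has a principal submatrix of order at least $\lfloor\varepsilon^2\tr\Gamma/\|\Gamma\|_{\mathrm{op}}\rfloor$ whose eigenvalues are at least $(1-\varepsilon)^2\tr\Gamma/J$.
\end{lemma}

The next lemma is a variant of the covariance lemma of \cite{bg} (see \cite[Theorem 2.5]{bansal}), with a spectral upper bound in place of a diagonal one. We prove it with a log-determinant potential, as in \cite{barthe}.

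\begin{lemma}\label{lem:cov}
Let $H\subseteq\R^N$ have codimension $q\le N/2$. There is a matrix $C$ with $0\preceq C\preceq P_H$, $C\preceq3\diag(C)$ and $\tr C\ge N/4$.
\end{lemma}
\begin{proof}
Let $h=N-q$, and let the columns of $B\in\R^{N\times h}$ be an orthonormal basis of $H$. The conclusion is preserved under limits of subspaces, so we may assume that all $h\times h$ minors of $B$ are nonzero. For $s\in[0,\infty)^N$, put $Y=\diag(e^{s_j})$ and
\[
\Psi(s)=\log\det(B^\top YB)-\frac13\sum_js_j.
\]
Keeping the term of the $h$ largest $s_j$ in the Cauchy--Binet formula gives $\Psi(s)\ge\mathrm{const}+(h/N-1/3)\sum_js_j$. Hence $\Psi$ attains its minimum. At a minimizer, set $C=B(B^\top YB)^{-1}B^\top$ and $\Pi=Y^{1/2}CY^{1/2}$. Then $\Pi$ is an orthogonal projection of rank $h$, and $\partial_j\Psi=\Pi_{jj}-1/3$. Thus $\Pi_{jj}\ge1/3$ for all $j$, with equality on $J=\{j:s_j>0\}$.

From $Y\succeq\Id$ we get $C\preceq P_H$. From $\Pi\preceq\Id$ and $C_{jj}=e^{-s_j}\Pi_{jj}$ we get $C\preceq Y^{-1}\preceq3\diag(C)$. Finally, $\frac23|J|\le\sum_j(1-\Pi_{jj})=q$, so
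\[
\tr C\ge\sum_{j\notin J}\Pi_{jj}=h-\frac{|J|}{3}\ge N-\frac{3q}{2}\ge\frac N4.\qedhere
\]
\end{proof}

We now give the main construction. Fix points $z_1,\ldots,z_n\in\mathcal Z$, a mass $0<b\le n$ and an integer $\rho\ge3$. Let $f_w=(\ell(w,z_j))_{j\le n}$, $x^0=(b/n)\mathbf 1$ and
\[
\mathcal K=\Big\{x\in[0,1]^n:\sum_jx_j=b\Big\},\qquad F(x)=\{j:0<x_j<1\},\qquad\mathcal T=\{x\in\mathcal K:|F(x)|\le\rho\}.
\]
The set $\mathcal T$ is compact. With $k_0=\lfloor(\rho+1)/2\rfloor-2$, define
\[
\psi(x)=\sum_jx_j(1-x_j),\qquad G(y)=4\int_0^yd^2_{\max\{k_0,\lfloor2s\rfloor-2\}}\,ds,\qquad\Phi_\theta(x)=\prod_j\big(1-x_j+x_je^{3\theta_j}\big)^{1/3}.
\]
The quantity $G(\psi(x))$ is the variance budget for rounding $x$.

\begin{lemma}[Balanced rounding]\label{lem:round}
There is a random $X\in\mathcal T$ such that, for all $w\in\mathcal W$, $\lambda\in\R$ and $\theta\in\R^n$,
\begin{equation}\label{eq:round}
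\E X=x^0,\qquad\E e^{\lambda\langle f_w,X-x^0\rangle}\le e^{\lambda^2G(\psi(x^0))/2},\qquad\E\Phi_\theta(X)\le\Phi_\theta(x^0).
\end{equation}
The middle condition is omitted if $d_{k_0}=\infty$.
\end{lemma}
\begin{proof}
Let $\mathcal H$ consist of the continuous functions $\pm x_j$, $\Phi_\theta$ and, if $d_{k_0}<\infty$,
\[
h_{w,\lambda}(x)=\exp\big(\lambda\langle f_w,x\rangle+\tfrac12\lambda^2G(\psi(x))\big).
\]
As $G\ge0$, it suffices to find a law on $\mathcal T$ with $\E h(X)\le h(x^0)$ for all $h\in\mathcal H$.

\emph{Step 1: directions of movement.} Fix $x\in\mathcal K\setminus\mathcal T$. Let $F=F(x)$, $N=|F|\ge\rho+1$ and $k=\lfloor N/2\rfloor-2\ge k_0$. Apply the definition of $d_k$ to $\nu=N^{-1}\sum_{j\in F}\delta_{z_j}$. The infimum over subspaces of mean-zero functions is attained, by compactness and lower semicontinuity. We obtain $V\subseteq\R^F$ of dimension at most $k$ such that the restriction of every $f_w$ to $F$ is within squared Euclidean distance $Nd_k^2$ of $V+\R\mathbf 1$. If $d_{k_0}=\infty$, take $V=\{0\}$.

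Let $H\subseteq\R^F$ be the orthogonal complement of $V+\mathrm{span}\{\mathbf 1,x_F\}$. (Moving orthogonally to the current point is a device also used in \cite{bansal}.) Its codimension is at most $k+2\le N/2$. Take $C$ from Lemma \ref{lem:cov} and write $C=\sum_lu_lu_l^\top$ with $u_l\in H$, extended by zero outside $F$. Then
\begin{equation}\label{eq:local}
\sum_l\langle f_w,u_l\rangle^2\le\|P_Hf_w\|^2\le Nd_k^2\le4d_k^2\sum_l\|u_l\|^2.
\end{equation}
For small $\varepsilon$, all the points $x\pm\varepsilon u_l$ lie in $\mathcal K$. Put
\[
\Delta_\varepsilon h=\sum_l\big[h(x+\varepsilon u_l)+h(x-\varepsilon u_l)-2h(x)\big].
\]

\emph{Step 2: $\Delta_\varepsilon h\le o(\varepsilon^2)$ for each $h\in\mathcal H$.} This is clear for linear $h$. On $\mathcal K$ we have $\psi(x)=b-\|x\|^2$. Since $u_l\perp x$, it follows that $\psi(x\pm\varepsilon u_l)=\psi(x)-\varepsilon^2\|u_l\|^2$. Also $\psi(x)\le N/4$, so the index in the definition of $G$ is at most $k$ on $[0,\psi(x)]$. Hence $G(\psi(x\pm\varepsilon u_l))\le G(\psi(x))-4d_k^2\varepsilon^2\|u_l\|^2$, and
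\begin{align*}
\Delta_\varepsilon h_{w,\lambda}&\le h_{w,\lambda}(x)\sum_l\Big[2\cosh\big(\varepsilon\lambda\langle f_w,u_l\rangle\big)e^{-2\lambda^2d_k^2\varepsilon^2\|u_l\|^2}-2\Big]\\
&=\varepsilon^2\lambda^2h_{w,\lambda}(x)\sum_l\big[\langle f_w,u_l\rangle^2-4d_k^2\|u_l\|^2\big]+o(\varepsilon^2).
\end{align*}
The last sum is nonpositive by \eqref{eq:local}. For $\Phi_\theta$, put $\zeta_j=(e^{3\theta_j}-1)/(1-x_j+x_je^{3\theta_j})$ for $j\in F$. A second-order expansion gives
\[
\Delta_\varepsilon\Phi_\theta=\frac{\varepsilon^2}{9}\,\Phi_\theta(x)\,\zeta^\top\big(C-3\diag(C)\big)\zeta+o(\varepsilon^2),
\]
and this quadratic form is nonpositive by Lemma \ref{lem:cov}.

\emph{Step 3: a minimum principle.} Let $h$ be a finite nonnegative combination of members of $\mathcal H$, and let $\eta>0$. At each $x\notin\mathcal T$,
\[
\Delta_\varepsilon\big(h-\eta\|\cdot\|^2\big)\le-2\eta\varepsilon^2\tr C+o(\varepsilon^2)<0
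\]
for small $\varepsilon$. So the minimum of $h-\eta\|\cdot\|^2$ over $\mathcal K$ is attained in $\mathcal T$. Letting $\eta\to0$ gives $\min_{\mathcal T}h\le h(x^0)$.

\emph{Step 4: separation.} Take $h_1,\ldots,h_L\in\mathcal H$. As $P$ ranges over laws on $\mathcal T$, the vectors $(Ph_l-h_l(x^0))_{l\le L}$ form a compact convex set. If this set missed the nonpositive orthant, strict separation would give a nonnegative combination $h$ with $h>h(x^0)$ on $\mathcal T$, contradicting Step 3. Thus every finite family of constraints $Ph\le h(x^0)$ is feasible. Each constraint is weakly closed, and the laws on $\mathcal T$ form a weakly compact set. So one law satisfies all of them.
\end{proof}

\begin{lemma}[The balanced rules]\label{lem:rules}
There are an equal-weight rule, with $(b,\kappa)=(\m,\keq)$, and for $\m\ge8$ a weighted rule, with $(b,\kappa)=(\m/2,\kwt)$, as follows. Each depends only on $\cL,n,\m$, is unbiased, and has weights in $[0,1/b]$ that sum to one. If $\kappa<\infty$, then for every dataset $D=(Z_j)_{j\le n}$ and all $w,\lambda$,
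\begin{equation}\label{eq:balance}
\E\Big[\exp\Big(\lambda\sum_j\big(A_j-\tfrac1n\big)\ell(w,Z_j)\Big)\,\Big|\,D\Big]\le e^{\lambda^2\kappa/2}.
\end{equation}
If $D$ is i.i.d.\ from any $\mu$, then for every measurable $\varphi:\mathcal Z\to\R$,
\begin{equation}\label{eq:robust}
\log\E e^{M\varphi}\le\frac b3\log\mu\big(e^{3\varphi/b}\big).
\end{equation}
\end{lemma}
\begin{proof}
Given $D$, draw $X$ from Lemma \ref{lem:round}, with $\rho$ specified below. Its law can be chosen measurably in $D$. Indeed, it suffices to impose \eqref{eq:round} for $w$ in a countable subclass. The pairs of an array $(f_w)_w$ and a law on $\mathcal T$ that satisfy \eqref{eq:round} form a closed set with compact sections, and such a set has a Borel selector \cite[Theorem 18.18]{kechris}.

\emph{Weighted rule.} Take $\rho=\lfloor\m/2\rfloor$ and $A=X/b$. At most $\m/2$ coordinates of $X$ equal one and at most $\m/2$ are fractional, so at most $\m$ samples are stored. We have $k_0\ge\lfloor\m/4\rfloor-2$ and $\psi(x^0)\le b$. Hence $G(\psi(x^0))/b^2\le4d_{k_0}^2/b\le\kwt$, which gives \eqref{eq:balance}. Convexity of the exponential gives $e^{\langle\theta,bA\rangle}\le\Phi_\theta(X)$.

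\emph{Equal-weight rule.} Take $\rho=3$. The fractional coordinates of $X$, if there are any, sum to one or two. If they sum to one, keep exactly one of them, index $j$ with probability $X_j$. If they sum to two, there are three; discard exactly one, index $j$ with probability $1-X_j$. Leave the other coordinates unchanged. The result $U\in\{0,1\}^n$ has $\m$ ones and $\E[U\mid X]=X$. Set $A=U/\m$. At most three coordinates of $U$ are random given $X$, so H\"older's inequality gives $\E[e^{\langle\theta,bA\rangle}\mid X]\le\Phi_\theta(X)$.

If $\m=n$, then \eqref{eq:balance} is trivial, so let $K\ge1$. Given $X$, any two values of $\langle f_w,U\rangle$ differ by at most the oscillation of $\ell_w$, hence by at most $2d_0$. By Hoeffding's lemma, the last step adds at most $d_0^2$ to the variance proxy. Since $\psi(x^0)\le K$ and the widths are nonincreasing, the total is at most
\[
d_0^2+G(K)=5d_0^2+2\sum_{k=0}^{2K-3}d_k^2\le5d_0^2+4\sum_{k=0}^{K-2}d_k^2\le9\sum_{k=0}^{K-1}d_k^2.
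\]
Division by $\m^2$ gives \eqref{eq:balance}.

\emph{Proof of \eqref{eq:robust}.} Both rules satisfy $\E[e^{\langle\theta,bA\rangle}\mid D]\le\Phi_\theta(x^0)$ for all $\theta$. We may assume that $a=\frac13\log\mu(e^{3\varphi/b})$ is finite. Put $\theta_j=\varphi(Z_j)/b-a$. Then $M\varphi=\langle\theta,bA\rangle+ab$ and $\E e^{3\theta_j}=1$. By independence and Jensen's inequality,
\[
\E e^{M\varphi}\le e^{ab}\prod_j\Big(1-\frac bn+\frac bn\,\E e^{3\theta_j}\Big)^{1/3}=e^{ab}.\qedhere
\]
\end{proof}

\section{Detailed Proofs in Section \ref{sec:hyp}}
\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:weighted}}
\begin{proof}
Fix $w$ and $i<t$, and use a balanced rule. The variable $Y_i(w)=\mu_i\ell_w-M^i\ell_w$ is a function of $M^i$. It is centered because the rule is unbiased. Write
\[
Y_i(w)=\Big(\mu_i\ell_w-\frac1n\sum_j\ell(w,Z^i_j)\Big)+\sum_j\Big(\frac1n-A^i_j\Big)\ell(w,Z^i_j).
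\]
Conditioning on $D^i$, applying \eqref{eq:balance}, and then using the independence of the samples gives
\[
\log\E e^{\lambda Y_i(w)}\le\frac{\lambda^2}{2}\Big(\frac{\sigma^2}{n}+\kappa\Big).
\]
Inequality \eqref{eq:robust} with $\varphi=\lambda(\mu_i\ell_w-\ell_w)$ bounds the same quantity by $3\lambda^2\sigma^2/(2b)$. So $Y_i(w)$ is $\sqrt v$-subgaussian with $v=\min\{3\sigma^2/b,\ \sigma^2/n+\kappa\}$, as claimed for the two balanced rules.

Under uniform selection the stored samples are i.i.d., and $Y_i(w)$ is $(\sigma/\sqrt{\m})$-subgaussian. For the first statement of Theorem \ref{thm:main}, use uniform selection if $\sigma^2/\m\le\sigma^2/n+\keq$, and the balanced rule otherwise.

In every case, Lemma \ref{lem:dv} with $S=M^i$ gives
\begin{equation}\label{eq:pertask}
|\gen_i|\le\sqrt{2v\,I(W;M^i)}.
\end{equation}
It also gives $|\gen_t|\le\sqrt{2\sigma^2I(W;D^t)/n}$. Summing proves \eqref{eq:main}. Since $M^1,\ldots,M^{t-1},D^t$ are independent, $R(w)-\hat R(w)$ is centered and subgaussian with variance proxy $(t-1)v+\sigma^2/n$. Lemma \ref{lem:dv} with $S=(M^{1:t-1},D^t)$ proves \eqref{eq:joint}.
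\end{proof}

\subsection{Proof of Theorem \ref{thm:surrogate} and Corollary \ref{cor:compact}}
\begin{proof}
The error $\gen_i$ is linear in the loss, and \eqref{eq:pertask} bounds the contribution of $g$. Put $\bar r_w=r(w,\cdot)-\mu_ir(w,\cdot)$. Then $M^i\bar r_w$ is centered, and by \eqref{eq:robust},
\[
\log\E e^{\lambda M^i\bar r_w}\le\frac{\lambda^2(3s^2/\m)}{2(1-3c|\lambda|/\m)}\qquad\text{for }3c|\lambda|<\m.
\]
Lemma \ref{lem:dv} bounds the contribution of $r$ by $\sqrt{6s^2I/\m}+3cI/\m$. This proves the theorem.

For the corollary, fix $\varepsilon>0$. Choose a finite list of bounded functions that approximates every $\ell_w$ within $\varepsilon$ in $L^2(\mu_i)$, and let $g(w,\cdot)$ be the first suitable member. The class $\mathcal G$ is finite and bounded, so $\keq(\mathcal G)=O(\m^{-2})$. The centered residuals have variance at most $\varepsilon^2$ and are uniformly subgaussian. Hence $\mu_i|\bar r_w|^p\le p!\,C^p$ for all $w$ and integers $p\ge3$, with some $C<\infty$. Choose $c$ with $C^p\le\varepsilon^2c^{p-2}/2$ for all $p\ge3$. Expanding the exponential shows that the residuals are $(\varepsilon,c)$-sub-gamma. The theorem now gives $\sqrt{\m}\,|\gen_i|\le\varepsilon\sqrt{6B}+o(1)$, uniformly over the learners. Let $\varepsilon\to0$ sufficiently slowly.
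\end{proof}

\subsection{Proof of Theorem \ref{thm:gibbs}}
\begin{proof}
Let $S=(M^{1:t-1},D^t)$, let $S'$ be an independent copy, and let $P_S$ be the Gibbs law for $S$. By convexity of the KL divergence,
\[
I(W;S)\le\E D(P_S\Vert P_{S'})=\gamma\,\E\big[\hat R_{S'}(W)-\hat R_S(W)\big]=\gamma\,\gen_W.
\]
The first equality holds because the two log-normalizers have the same mean, and the second because the rule is unbiased. Thus $\gen_W\ge0$. By \eqref{eq:joint}, $\gen_W^2\le2\gamma\big((t-1)v+\sigma^2/n\big)\gen_W$.
\end{proof}

\section{Detailed Proofs in Section \ref{sec:pred}}
\subsection{Proof of Theorem \ref{thm:loss}}
\begin{proof}
Condition on $D^i$. For each possible value $f$ of $L^i$, the variable $\langle f,n^{-1}\mathbf 1-A^i\rangle$ is centered and $\sqrt\kappa$-subgaussian by \eqref{eq:balance}. Apply Lemma \ref{lem:dv} to the pair $(L^i,A^i)$ and average over $D^i$. The second inequality follows from Jensen's inequality and data processing.
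\end{proof}

\section{Detailed Proofs in Section \ref{sec:lower}}
We write $\mu=\mu_i$, $M=M^i$ and $\bar\ell_w=\ell_w-\ell_{w_0}$. For a finitely supported law $Q$ on $\mathcal W$, define
\[
s_Q(M)^2=\Var_{w\sim Q}\big[(\mu-M)\ell_w\big]=\Var_{w\sim Q}\big[(\mu-M)\bar\ell_w\big].
\]

\subsection{Proof of Theorem \ref{thm:lower}}
We first show that a learner can exploit any spread of the errors under $Q$.

\begin{lemma}\label{lem:tilt}
If a rule has coefficient $v$, then $v\ge(\E s_Q(M))^2/8$ for every $\mu$ and $Q$.
\end{lemma}
\begin{proof}
Given $M$, let $X(w)$ be $(\mu-M)\ell_w$ minus its $Q$-mean. Let $X_\pm=\max\{\pm X,0\}$, with norms taken in $L^2(Q)$. Define two learners that draw $W$ from
\[
Q^\pm(w)=Q(w)\Big(1+\frac{X_\pm(w)-QX_\pm}{\|X_\pm\|}\Big),
\]
where $Q^\pm=Q$ if $X=0$. These are probability measures, because $X_\pm\ge0$ and $QX_\pm\le\|X_\pm\|$. Both learners have $I(W;M)\le\E D(Q^\pm\Vert Q)\le\E\chi^2(Q^\pm\Vert Q)\le1$. Moreover, $Q^\pm X=\pm\|X_\pm\|$. Their generalization errors therefore differ by $\E[\|X_+\|+\|X_-\|]\ge\E s_Q(M)$. Each error has absolute value at most $\sqrt{2v}$, so $\E s_Q(M)\le2\sqrt{2v}$.
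\end{proof}

Next, a large width yields points whose losses are well separated in the linear sense. A maximal-volume choice is combined with restricted invertibility, as in \cite{ny}.

\begin{lemma}\label{lem:riesz}
If $\bar d_{16N}>\delta>0$, there are distinct points $z_1,\ldots,z_N$ and a finitely supported $Q$ such that
\[
\Var_{w\sim Q}\Big[\sum_{j=1}^Nc_j\bar\ell_w(z_j)\Big]\ge\frac{\delta^2}{16}\|c\|^2\qquad\text{for all }c\in\R^N.
\]
\end{lemma}
\begin{proof}
Put $J=8N$ and $\tau=\delta^2/2$. There is a finitely supported $\nu$ such that every subspace of $L^2(\nu)$ of dimension at most $2J$ is at distance more than $\delta$ from some $\bar\ell_w$. Let $\mathcal S$ be the compact convex set of operators $T$ on $L^2(\nu)$ with $0\preceq T\preceq\Id$ and $\tr T\le J$. For $T\in\mathcal S$, the eigenvectors with eigenvalue above $1/2$ span a space $V$ of dimension less than $2J$, and $\Id-T\succeq\frac12(\Id-P_V)$. So some $w$ has $\langle\bar\ell_w,(\Id-T)\bar\ell_w\rangle>\tau$. By compactness, finitely many $w$ serve all $T$. The minimax theorem then gives a finitely supported $Q$ with
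\[
\E_{w\sim Q}\langle\bar\ell_w,(\Id-T)\bar\ell_w\rangle>\tau\qquad\text{for all }T\in\mathcal S.
\]
Taking $T$ to be a projection shows that the matrix $(\bar\ell_w(z))_{w,z}$ has squared $L^2(Q\otimes\nu)$ distance more than $\tau$ from every matrix of rank at most $J$.

Let $\phi(z)\in L^2(Q)$ be the function $w\mapsto\bar\ell_w(z)$ minus its $Q$-mean. Centering subtracts a matrix of rank at most one. Hence, for every subspace $E\subseteq L^2(Q)$ of dimension at most $J-1$, some $z$ in the support of $\nu$ has $\mathrm{dist}^2(\phi(z),E)>\tau$.

Choose $z_1,\ldots,z_J$ in this support to maximize the determinant of the Gram matrix $\Gamma$ of $\phi(z_1),\ldots,\phi(z_J)$. A greedy choice shows that the maximum is positive. By maximality, each $\phi(z_j)$ is at squared distance more than $\tau$ from the span of the others. That is, $(\Gamma^{-1})_{jj}<1/\tau$. The matrix $\Gamma'=(\Id+\tau\Gamma^{-1})^{-1}$ therefore satisfies
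\[
\Gamma'\preceq\Id,\qquad\Gamma'\preceq\Gamma/\tau,\qquad\tr\Gamma'\ge\frac{J^2}{\tr(\Id+\tau\Gamma^{-1})}\ge\frac J2.
\]
Lemma \ref{lem:ss} with $\varepsilon=1/2$ gives a principal submatrix of $\Gamma'$ of order $N$ with eigenvalues at least $1/8$. The corresponding submatrix of $\Gamma$ has eigenvalues at least $\tau/8=\delta^2/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Upper bounds.} By Hoeffding's lemma, $\bar\ell$ is $\bar d_0$-subgaussian under every $\mu$. Apply \eqref{eq:pertask} with the balanced rules for $\bar\ell$, and note that $K\le\m$. The rules are unbiased, so $\ell$ and $\bar\ell$ have the same $\gen_i$.

\emph{The memory term in \eqref{eq:optwt}.} Let $0<\delta<\bar d_{32\m}$. Apply Lemma \ref{lem:riesz} with $N=2\m$, and let $\mu$ be uniform on the resulting points. Every memory is supported on these points and misses at least $\m$ of them. So
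\[
s_Q(M)^2\ge\frac{\delta^2}{16}\cdot\frac{\m}{(2\m)^2}=\frac{\delta^2}{64\m},
\]
and Lemma \ref{lem:tilt} gives $\vwt\ge\delta^2/(512\m)$.

\emph{The sample term.} Let $0<\delta<\bar d_0$. Choose $w,z,z'$ with $|\bar\ell_w(z)-\bar\ell_w(z')|>2\delta$, and let $Q$ be uniform on $\{w,w_0\}$. Then
\begin{equation}\label{eq:two}
s_Q(M)=\tfrac12|(\mu-M)\bar\ell_w|.
\end{equation}
Consider a rule with a finite coefficient. Constant learners carry no information, so $\E M\bar\ell_w=\mu\bar\ell_w$ for every $\mu$ on $\{z,z'\}$. For this Bernoulli family, the empirical measure $\mu_n$ of the data is a complete sufficient statistic. Hence $\E[M\bar\ell_w\mid\mu_n]=\mu_n\bar\ell_w$. Now let $\mu$ be uniform on $\{z,z'\}$, and let $S_n$ be a sum of $n$ independent uniform signs. By H\"older's inequality, $\E|S_n|\ge(\E S_n^2)^{3/2}/(\E S_n^4)^{1/2}\ge\sqrt{n/3}$. Jensen's inequality gives
\[
\E s_Q(M)\ge\tfrac12\E|(\mu-\mu_n)\bar\ell_w|\ge\frac{\delta\,\E|S_n|}{2n}\ge\frac{\delta}{2\sqrt{3n}}.
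\]
Lemma \ref{lem:tilt} yields $\vwt\ge\delta^2/(96n)$. Under uniform selection, $M$ is the empirical measure of $\m$ i.i.d.\ samples, and the same computation gives $\delta^2/(96\m)$.

\emph{Equal weights.} Clearly $\veq\ge\vwt$. The masses of an equal-weight memory are multiples of $1/\m$. So at a point of $\mu$-mass $1/(2\m)$, the two masses differ by at least $1/(2\m)$. In \eqref{eq:two}, give $z$ this mass and $z'$ the rest. Then $s_Q(M)\ge\delta/(2\m)$, and hence $\veq\ge\bar d_0^{\,2}/(32\m^2)$.

For $2\le N\le\m$ and $0<\delta<\bar d_{16N}$, take the points of Lemma \ref{lem:riesz}. Give $N-1$ of them mass $1/(2\m)$ and the last one the rest. Then
\[
s_Q(M)^2\ge\frac{\delta^2(N-1)}{64\m^2}\ge\frac{\delta^2N}{128\m^2},\qquad\text{so}\qquad\veq\ge\frac{N\bar d_{16N}^{\,2}}{1024\,\m^2}.
\]
By monotonicity of the widths,
\[
\sum_{k<\m}\bar d_k^{\,2}\le32\bar d_0^{\,2}+16\sum_{N=2}^{\m}\bar d_{16N}^{\,2}\le\m^2\veq\Big(2^{10}+2^{14}\sum_{N=2}^{\m}\frac1N\Big)\le2^{14}\m^2(1+\log\m)\,\veq.\qedhere
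\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:size}}
\begin{proof}
If $\m=n$, store all samples. If $\m\ge4k^*+8$, the memory term of the upper bound in \eqref{eq:optwt} is at most $2\bar d_{k^*}^{\,2}/k^*\le2\bar d_0^{\,2}/n$. For the converse, let $k=\lceil512C\m\rceil\ge32\m$. Then
\[
\frac{\bar d_k^{\,2}}{k}\le\frac{\bar d_{32\m}^{\,2}}{512C\m}\le\frac{\vwt}{C}\le\frac{\bar d_0^{\,2}}{n},
\]
so $k^*\le k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
(a) Let $\mathcal Z=\{1,\ldots,2\m\}$, $\mathcal W=\{-1,1\}^{2\m}$ and $\ell(w,z)=\delta_{2\m}w_z$, and let $\mu$ be uniform. Then $d_k\le\delta_{2\m}$ for all $k$, and $d_k=0$ for $k\ge2\m$. Put $\beta=\sqrt{B/\m}$. Given $M$, the learner takes the first $\m$ points outside its support. It draws independent coordinates $W_z$, with mean $\beta$ at these points and mean zero elsewhere. Each biased coordinate has KL divergence at most $\beta^2$ from a uniform sign, so $I(W;M)\le\m\beta^2=B$. The memory risk has mean zero, and the population risk has mean $\delta_{2\m}\beta/2$.

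(b) We use the Haar system. Let $\mathcal W=[0,1)$, and let $\mathcal Z$ consist of the half-open dyadic intervals and one extra point of zero loss. For an interval $z$, let $\ell(\cdot,z)$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Then $d_0=1$.

Given $\nu$, let $T(w)\in[0,4]$ be the $\nu$-average of the total variation of $\ell(\cdot,z)$ on $[0,w]$. Then $\nu(\ell_w-\ell_{w'})^2\le2|T(w)-T(w')|$. Split $[0,4]$ into $k$ equal parts and pick one hypothesis from each nonempty preimage. The resulting cover shows that $d_k^2\le8/k$.

Let $h=\lfloor\log_2(2\m)\rfloor$. Give mass $1/(2\m)$ to each of the $2^h-1$ intervals of length greater than $2^{-h}$, and the rest to the extra point. Let $Q$ be uniform on the midpoints of the dyadic intervals of length $2^{-h}$. For the intervals of positive mass, the functions $\ell(\cdot,z)$ are centered and orthogonal in $L^2(Q)$, with squared norm equal to the length of $z$. These lengths sum to $h$. Hence every equal-weight memory has $s_Q(M)^2\ge h/(4\m^2)$, and Lemma \ref{lem:tilt} gives $\veq\ge h/(32\m^2)$.
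\end{proof}

\end{document}
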